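# The Implicit Bandwidth of Random Feature Transfer Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature transfer component analysis (RF-TCA) replaces the Gaussian kernel matrix by the Gram matrix of $N$ random Fourier features. Its guarantees rest on approximating that matrix. However, the method whitens its output, so it keeps an eigenspace and discards the eigenvalues. In this paper, we ask which eigenspace RF-TCA returns when $N$ is too small for those guarantees, and we give the exact asymptotic answer for arbitrary bounded data on a line. With bandwidth $\sigma$ and $m\to\infty$ components, RF-TCA returns the feature space of *exact TCA at a wider bandwidth*,
$$\sigma_{\rm eff}^{-2}=\sigma^{-2}\Big[1-\Big(1-\frac{\log N}{2m}\Big)_+^2\Big].$$
The bias therefore disappears at the sharp threshold $N=e^{(2+o(1))m}$, and for regularly distributed data we compute the limiting error below the threshold in closed form. The same analysis gives a remedy. After the frequencies are multiplied by $\sqrt m$, only $\lfloor m/2\rfloor+1$ of them recover the intended feature space, which is optimal up to one frequency.

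## 1 Introduction

Transfer component analysis (TCA) [15] embeds labeled source data and unlabeled target data in a shared $m$-dimensional space in which the two sample means are close. It requires $m$ eigenvectors of an $n\times n$ matrix built from a kernel. To lower this cost, Feng et al. [9] introduced RF-TCA, which works with $N$ random Fourier features (RFFs) [17]. As $N\to\infty$, it converges to TCA with a kernel-norm penalty. That limit is called R-TCA in [9], and *exact TCA* here.

The guarantee in [9] assumes a well-conditioned kernel matrix with eigengaps of constant order. The follow-up [10] allows general spectra, with a constant that depends on the inverse eigengap. For bounded data on a line and a fixed bandwidth, Taylor expansion of the Gaussian kernel gives $\lambda_m\le n\,e^{-(1-o(1))m\log m}$. Any guarantee that must resolve $\lambda_m$ with standard RFFs then asks for at least $e^{(1-o(1))m\log m}$ features.

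TCA has no need for accurate eigenvalues, since its output is an orthonormal basis of an eigenspace. A poor approximation of the kernel could still give the right features, or could give other features that have a meaning of their own. This leads to our question:

> *When $N$ is too small to approximate the kernel down to its $m$-th eigenvalue, what does RF-TCA compute?*

We answer it for one-dimensional data, with the following contributions.

1. In Section 3, we prove that the TCA feature space depends on the frequency distribution asymptotically through one number (Theorem 1). The constants depend neither on $n$ nor on how the data are spread in their interval.
2. In Section 4, we evaluate this number for RF-TCA and obtain the bandwidth law of the abstract (Theorem 2). Corollary 1 gives the exact limiting error and shows that the threshold $e^{2m}$ is sharp.
3. In Section 5, we correct the bandwidth in advance. This lowers the required number of frequencies from $e^{(2+o(1))m}$ to $\lfloor m/2\rfloor+1$ (Theorem 3).

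**Notations.** Vectors and matrices are in bold, and $\mathbf P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. We put $a_+=\max(a,0)$ and $\Delta(\mathbf t)=\prod_{j<k}(t_k-t_j)$. For subspaces of equal dimension with principal angles $\theta_j$, let
$$d(\mathcal U,\mathcal V)^2=\|\mathbf P_{\mathcal V}^\perp\mathbf P_{\mathcal U}\|_F^2=\sum_j\sin^2\theta_j,\qquad \operatorname{ov}(\mathcal U,\mathcal V)=\prod_j\cos^2\theta_j .$$
Then $d$ is a metric and
$$1-\operatorname{ov}\le d^2\le-\log\operatorname{ov}.\tag{1}$$
The *Plücker vector* of a subspace lists the maximal minors of a basis matrix. The overlap $\operatorname{ov}$ is the squared modulus of the inner product of the two normalized Plücker vectors. Positive constants $c,C$ may change between occurrences and depend only on the fixed parameters.

## 2 Related works and preliminaries

We first place the results among earlier work, and then recall TCA in Section 2.1 and RFFs in Section 2.2.

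**Random features for spectral methods.** Guarantees for random feature kernel PCA [12, 20] and RF-TCA [9, 10] proceed through concentration of the kernel or covariance operator. The closest work to ours is that of Avron et al. [1]. They show that standard RFFs undersample the Gaussian tail, and that in the worst case order $n/\lambda$ of them are needed to approximate $\mathbf K+\lambda\mathbf I$ spectrally. Importance sampling avoids this cost [1, 8]. The same undersampling drives our result, but a lower bound for the matrix does not say whether an eigenspace is wrong, or what replaces it. Approximation of given functions by RFF spans is studied in [13].

**Kernels and polynomials.** Gaussian-weighted monomials are a classical feature map for the Gaussian kernel [5]. For fixed data and $\sigma\to\infty$, the eigenvectors of smooth kernels tend to orthogonal polynomials [2]. Here $\sigma$ is fixed, $m$ grows, and the Gaussian weight survives in the limit.

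**Determinantal and random matrix tools.** We use the determinant identity behind volume sampling [7], concentration for determinantal measures [4, 16], the Coulomb gas method [3], and the equilibrium measure of a Gaussian ensemble between hard walls [6]. The expansion (10) of the Harish-Chandra–Itzykson–Zuber (HCIZ) integral has the form of the first terms of the complex asymptotics studied by Novak [14]. We prove directly the coordinatewise error bound that we need.

### 2.1 Transfer component analysis

Let $x_1,\dots,x_n\in\mathbb R$ consist of $n_S$ source and $n_T$ target points. Collinear data in $\mathbb R^p$ reduce to this case. Set $y_j=1/n_S$ on the source, $y_j=-1/n_T$ on the target, and $\mathbf H=\mathbf I_n-\mathbf 1\mathbf 1^{\mathsf T}/n$. For a kernel matrix $\mathbf K$, exact TCA solves
$$\min_{\mathbf W\in\mathbb R^{n\times m}}\ \|\mathbf W^{\mathsf T}\mathbf K\mathbf y\|^2+\gamma\operatorname{tr}(\mathbf W^{\mathsf T}\mathbf K\mathbf W)\quad\text{s.t.}\quad\mathbf W^{\mathsf T}\mathbf K\mathbf H\mathbf K\mathbf W=\mathbf I_m .$$
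By [9, (14)–(15)], the centered features $\mathbf H\mathbf K\mathbf W$ are the top $m$ orthonormal eigenvectors of
$$\mathbf A=\mathbf G-\frac{\mathbf G\mathbf y\mathbf y^{\mathsf T}\mathbf G}{\gamma+\mathbf y^{\mathsf T}\mathbf G\mathbf y},\qquad\mathbf G=\mathbf H\mathbf K\mathbf H.\tag{2}$$
We also use (2) at $\gamma=0$, where the source and target means of the features agree exactly.

### 2.2 Random features maps

A *frequency measure* is a symmetric probability measure $\nu$ on $\mathbb R$ with finite moments and more than $m$ nonzero support points. It defines
$$\mathbf K_\nu=\int\mathbf e_\omega\mathbf e_\omega^*\,\nu(d\omega),\qquad\mathbf e_\omega=(e^{i\omega x_j})_{j\le n}.$$
The choice $\nu_\sigma=\mathcal N(0,\sigma^{-2})$ gives the Gaussian kernel of bandwidth $\sigma$. For independent draws $\omega_1,\dots,\omega_N$ from $\nu_\sigma$, the choice
$$\hat\nu_{\sigma,N}=\frac1{2N}\sum_{j=1}^N(\delta_{\omega_j}+\delta_{-\omega_j})$$
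gives the Gram matrix of the cosine and sine features. With this choice, (2) is RF-TCA [9, (19)–(20)].

Let $\mathcal T(\nu)$ be the span of $\mathbf 1$ and the top $m$ eigenvectors of (2) for $\mathbf K=\mathbf K_\nu$. This is the space of affine functions of the transferred features. The Frobenius distance between two centered feature matrices is at least the distance $d$ between their spaces. After the best orthogonal change of coordinates in $\mathbb R^m$, it is at most $\sqrt2\,d$.

## 3 One number determines the TCA features

We work under two assumptions. The dataset, including its size, may change with $m$.

**Assumption 1 (On the data).** *The points lie in a fixed interval $[-R,R]$ and take at least $m+2$ distinct values.*

**Assumption 2 (On the regularization).** *The parameter $\gamma\ge0$ is fixed. If $\gamma=0$, there is a fixed $c_0>0$ such that $n_S,n_T\ge c_0n$ and the 1-Wasserstein distance between the empirical source and target distributions is at least $c_0$.*

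Throughout, put $r=m$ if $\gamma>0$, and $r=m+1$ if $\gamma=0$.

Let $\mathbb Q$ be the law on $(r+1)$-element sets $S\subset\{1,\dots,n\}$ with $\mathbb Q(S)\propto\Delta(\mathbf x_S)^2$. Define the center of the data by $x_\circ=\mathbb E_{\mathbb Q}\frac1{r+1}\sum_{k\in S}x_k$. The limiting spaces consist of Gaussian-weighted polynomials:
$$\mathcal W(\tau)=\Big\{\big(e^{-\tau(x_j-x_\circ)^2/2}q(x_j)\big)_{j\le n}:\deg q\le r\Big\},\qquad
\mathcal V(\tau)=\begin{cases}\mathcal W(\tau),&\gamma>0,\\ \mathcal W(\tau)\cap\mathbf y^\perp,&\gamma=0.\end{cases}$$
On the frequency side, define a probability law on $\boldsymbol\omega\in\mathbb R^r$ and a number by
$$\mathbb P_\nu(d\boldsymbol\omega)\propto\Delta(\boldsymbol\omega)^2\prod_{j=1}^r\omega_j^2\,\nu(d\omega_j),\qquad \tau(\nu)=\frac1{r^2}\,\mathbb E_{\mathbb P_\nu}\sum_{j=1}^r\omega_j^2 .\tag{3}$$
Neither depends on the data or on the total mass of $\nu$.

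**Theorem 1 (Universality of the feature space).** *Let Assumptions 1 and 2 hold and fix $B>0$. For a frequency measure $\nu$, let $\nu'$ be its restriction to $[-B\sqrt r,B\sqrt r]$. Suppose that $\delta=\mathbb P_\nu(\max_j|\omega_j|>B\sqrt r)\le1/2$, and put $\tau_0=\tau(\nu')$. There is a constant $C$ such that, for every $\tau\in[0,B^2]$,*
$$d\big(\mathcal T(\nu),\mathcal V(\tau)\big)^2\le C\Big(\frac1m+(\tau-\tau_0)^2+\delta\,e^{4R^2\tau_0r}\Big)\tag{4}$$
*whenever the quantity in parentheses is at most $1/C$.*

In particular, if $\nu$ is supported in $[-B\sqrt r,B\sqrt r]$, then $\mathcal T(\nu)$ is within $O(m^{-1/2})$ of $\mathcal V(\tau(\nu))$.

The proof compares $\mathcal T(\nu)$ with the span of a few exponentials. For distinct nonzero $\omega_1,\dots,\omega_r$, put $\omega_0=0$ and $\mathcal E_{\boldsymbol\omega}=\operatorname{span}(\mathbf e_{\omega_0},\dots,\mathbf e_{\omega_r})$. Real subspaces are complexified when compared with $\mathcal E_{\boldsymbol\omega}$. The HCIZ formula [11] states that
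$$\mathcal I(\boldsymbol\omega,\mathbf t):=\int_{U(r+1)}e^{i\operatorname{tr}(\boldsymbol\Omega\mathbf U\mathbf T\mathbf U^*)}d\mathbf U=\Big(\prod_{j=1}^rj!\Big)\frac{\det[e^{i\omega_jt_k}]_{j,k=0}^r}{\Delta(i\omega_0,\dots,i\omega_r)\,\Delta(\mathbf t)},\tag{5}$$
where $\boldsymbol\Omega=\operatorname{diag}(\omega_j)$, $\mathbf T=\operatorname{diag}(t_k)$, and $d\mathbf U$ is Haar probability measure. Thus
$$Z(\boldsymbol\omega):=\mathbb E_{\mathbb Q}|\mathcal I(\boldsymbol\omega,\mathbf x_S)|^2\le1 .$$
We need two lemmas, proved in Sections B.2 and B.3 of the appendix. In both, $\tau\ge0$ ranges over a fixed bounded interval and $r$ is sufficiently large.

**Lemma 1 (Span of exponentials).** *Let $s_\ell=\sum_j(\omega_j/\sqrt r)^\ell$, and suppose that $s_4\le B_1r$ for a fixed $B_1$. Then $Z(\boldsymbol\omega)>0$ and*
$$1-\operatorname{ov}\big(\mathcal E_{\boldsymbol\omega},\mathcal W(\tau)\big)\le C\Big[\Big(\frac{s_2}r-\tau\Big)^2+\frac{1+s_1^2}r+\frac{s_3^2}{r^2}\Big],\tag{6}$$
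$$\Big|\log Z(\boldsymbol\omega)+\frac{vs_2}r\Big|\le C(1+|s_1|+|s_3|),\tag{7}$$
*where $v=\mathbb E_{\mathbb Q}\sum_{k\in S}(x_k-x_\circ)^2\le4R^2(r+1)$.*

**Lemma 2 (From exponentials to transfer components).** *Suppose that $\mathbb E_{\mathbb P_\nu}Z>0$, and let*
$$\eta=\frac{\mathbb E_{\mathbb P_\nu}\big[Z(\boldsymbol\omega)\big(1-\operatorname{ov}(\mathcal E_{\boldsymbol\omega},\mathcal W(\tau))\big)\big]}{\mathbb E_{\mathbb P_\nu}Z(\boldsymbol\omega)},$$
*where the integrand is zero if $Z=0$. If $\eta\le c$, then $d(\mathcal T(\nu),\mathcal V(\tau))^2\le C\eta$.*

*Proof of Theorem 1.* Conditioning $\mathbb P_\nu$ on $\max_j|\omega_j|\le B\sqrt r$ gives $\mathbb P_{\nu'}$. Under this law, $s_4\le B^4r$. The variables $s_1,s_3$ have mean zero by symmetry, and $s_2$ has mean $r\tau_0$. By Lemma 4 in Appendix A,
$$\xi=1+|s_1|+|s_2-r\tau_0|+|s_3|$$
has exponential moments of each fixed order, bounded uniformly in $r$ and $\nu$.

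By (7), $Z=e^{-\tau_0v+O(\xi)}$. By (6), $1-\operatorname{ov}\le C(\xi^2/r+(\tau-\tau_0)^2)$. Outside the conditioning event we use $Z\le1$. Therefore
$$\eta\le C\,\frac{\mathbb E_{\mathbb P_{\nu'}}\big[e^{C\xi}\big(\xi^2/r+(\tau-\tau_0)^2\big)\big]+\delta e^{\tau_0v}}{\mathbb E_{\mathbb P_{\nu'}}e^{-C\xi}} .$$
Jensen's inequality bounds the denominator below by a constant. Since $v\le4R^2(r+1)$ and $\tau_0\le B^2$, Lemma 2 gives (4). □

**Remark 1 (On band-limited kernels).** If $\nu$ has a density with fixed compact support, then $\tau(\nu)=O(1/m)$. The same holds for the symmetrized empirical measure of any $N>m/2$ draws. Exact and random features then both give $\mathcal V(0)$ in the limit. The Gaussian kernel behaves differently because its $m$-th component uses frequencies of order $\sqrt m$.

## 4 The implicit bandwidth of RF-TCA

For $\alpha\in[0,\infty]$, define
$$\vartheta(\alpha)=1-(1-\alpha/2)_+^2 .$$
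To see where this function comes from, take $\sigma=1$. For the Gaussian measure, the repelling frequencies in (3) fill the interval $[-2\sqrt r,2\sqrt r]$. The largest of $N=e^{\alpha r}$ Gaussian draws is only about $\sqrt{2\alpha r}$. When $\alpha<2$, the frequencies are confined to this shorter interval and their second moment drops. The next lemma, proved in Section B.4, makes this precise.

**Lemma 3 (Gaussian frequencies).** *Let $2N\ge r\to\infty$ and $(\log N)/r\to\alpha\in[0,\infty]$. For $\nu=\hat\nu_{1,N}$ and each sufficiently large fixed $B$, the quantities in Theorem 1 almost surely satisfy*
$$\tau_0\to\vartheta(\alpha),\qquad\delta\le r^3e^{-B^2r/8}\quad\text{for all large }r.$$
*The same conclusions hold for $\nu=\nu_1$, with $\alpha=\infty$.*

**Theorem 2 (Implicit bandwidth).** *Let Assumptions 1 and 2 hold and fix $\sigma>0$. Let $m\to\infty$ with $N>m/2$ and $(\log N)/m\to\alpha\in[0,\infty]$. Then, almost surely,*
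$$d\big(\mathcal T(\nu_\sigma),\mathcal V(\sigma^{-2})\big)\to0,\qquad d\big(\mathcal T(\hat\nu_{\sigma,N}),\mathcal V(\vartheta(\alpha)\sigma^{-2})\big)\to0 .$$
*In particular, for $\alpha>0$,*
$$d\big(\mathcal T(\hat\nu_{\sigma,N}),\mathcal T(\nu_{\sigma_{\rm eff}})\big)\to0,\qquad\sigma_{\rm eff}=\sigma/\sqrt{\vartheta(\alpha)} .$$
*For $\alpha=0$, RF-TCA approaches the polynomial space $\mathcal V(0)$, whatever the value of $\sigma$.*

*Proof of Theorem 2.* Divide the data by $\sigma$ to reduce to $\sigma=1$. Choose $B$ as in Lemma 3, with $B^2/8>4R^2+1$. Since $\tau_0\to\vartheta(\alpha)\le1$, all three terms in (4) tend to zero for $\tau=\vartheta(\alpha)$. This proves the first two limits. Applying the first one at the bandwidth $\sigma_{\rm eff}$ gives the third. □

For regularly distributed data, the change of bandwidth produces an error that can be computed exactly. The proof is in Section B.5.

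**Corollary 1 (Exact error and sharp threshold).** *Let $\gamma>0$. Draw the source and target points independently from two fixed densities on $[-R,R]$ that are bounded away from zero. Suppose that $n_S/n$ converges in $(0,1)$ and $n/(m^2\log m)\to\infty$. For $N$ as in Theorem 2,*
$$\operatorname{ov}\big(\mathcal T(\hat\nu_{\sigma,N}),\mathcal T(\nu_\sigma)\big)\longrightarrow\exp\Big[-\frac{R^4}{32\sigma^4}\Big(1-\frac\alpha2\Big)_+^4\Big]\tag{8}$$
*in probability. The distance between the RF-TCA and exact TCA feature spaces tends to zero if and only if $\alpha\ge2$.*

**Remark 2 (On the number of features).** The limit (8) is the same for all $N$ between $m/2$ and $e^{o(m)}$. For $R=3\sigma$, it is about $0.08$. Taking $n=m^3$ shows that even $N=\exp(1.99\,n^{1/3})$ features leave a nonvanishing Frobenius error between the feature matrices. Thus the $O(n\log n)$ guarantee of [9, Theorem 2] has no polynomial counterpart once its spectral assumptions are dropped. This is so even though $\lambda_{m+1}(\mathbf G)/\lambda_m(\mathbf G)\to0$, by (12) below.

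## 5 A bandwidth-corrected RF-TCA scheme

Lemma 1 shows that $r$ frequencies already span the right space if their sum of squares is about $r^2/\sigma^2$ and their other moments are controlled. Enlarging the frequencies achieves this.

---

**Algorithm 1: Bandwidth-corrected RF-TCA**

**Input:** Data $\mathbf x\in\mathbb R^n$, domain vector $\mathbf y$, dimension $m$, bandwidth $\sigma$, and penalty $\gamma$.

**Output:** Centered features $\mathbf F\in\mathbb R^{m\times n}$.

1. Set $N=\lfloor m/2\rfloor+1$. Draw independent standard Gaussians $g_1,\dots,g_N$ and put $\omega_j=\sqrt m\,g_j/\sigma$.
2. Form $\boldsymbol\Sigma\in\mathbb R^{2N\times n}$ with rows $\cos(\omega_j\mathbf x^{\mathsf T})/\sqrt N$ and $\sin(\omega_j\mathbf x^{\mathsf T})/\sqrt N$.
3. **Return** as rows the top $m$ eigenvectors of (2) with $\mathbf K=\boldsymbol\Sigma^{\mathsf T}\boldsymbol\Sigma$.

---

This is RF-TCA run at the nominal bandwidth $\sigma/\sqrt m$. A thin factorization of $\mathbf H\boldsymbol\Sigma^{\mathsf T}$ implements it in $O(nm^2)$ arithmetic operations. Unlike the schemes of [1, 8], it uses no importance weights and does not approximate the intended kernel matrix.

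**Theorem 3 (Guarantee for Algorithm 1).** *Under Assumptions 1 and 2, with probability at least $1-C/m$,*
$$d\big(\mathcal T(\hat\nu_{\sigma/\sqrt m,N}),\mathcal V(\sigma^{-2})\big)^2\le C\,\frac{\log m}m .$$
*Hence the distance to the exact feature space $\mathcal T(\nu_\sigma)$ tends to zero in probability. Fewer than $m/2$ frequencies cannot produce $m$ transfer components.*

*Proof of Theorem 3.* Gaussian and chi-square tail bounds and Chebyshev's inequality show that, with probability at least $1-C/m$,
$$\max_jg_j^2\le C\log m,\qquad\Big|\sum_jg_j^2-N\Big|\le C\sqrt{m\log m},\qquad\sum_jg_j^4\le4N .$$
Let $\nu$ be the symmetrized empirical measure of the frequencies. Every configuration in the support of $\mathbb P_\nu$ is obtained from $\{\pm\omega_j\}$ by deleting $2N-r\le2$ elements. Each such configuration therefore satisfies
$$s_1^2\le C\log m,\qquad s_3^2\le C\log^3m,\qquad\Big(\frac{s_2}r-\sigma^{-2}\Big)^2\le C\frac{\log m}m,\qquad s_4\le Cr .$$
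By (6), $\eta\le C(\log m)/m$ at $\tau=\sigma^{-2}$. Lemma 2 and Theorem 2 give the first two claims. The last follows from $\operatorname{rank}\boldsymbol\Sigma\le2N$. □

## 6 Conclusion

On a line, using finitely many random features acts on TCA as an explicit increase in bandwidth. Removing this bias by further sampling takes exponentially many features, while removing it by rescaling takes essentially the fewest possible. By (12), the statements for $\gamma>0$ also hold for kernel PCA.

The results concern feature spaces in exact arithmetic, with $R/\sigma$ fixed and $m\to\infty$. They make no claim about classification accuracy. Extending the bandwidth law to data that are not collinear remains open.

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

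[2] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

[3] G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probability Theory and Related Fields*, 108, 1997.

[4] J. Breuer and M. Duits. The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Advances in Mathematics*, 265, 2014.

[5] A. Cotter, J. Keshet, and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

[6] D. S. Dean and S. N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. *Physical Review E*, 77, 2008.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

[8] T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. In *NeurIPS*, 2020.

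[9] Z. Feng, Y. Wang, J. Li, R. C. Qiu, and Z. Liao. Revisiting and accelerating transfer component analysis. Preprint.

[10] Z. Feng, Y. Wang, J. Li, F. Yang, J. Lou, T. Mi, R. C. Qiu, and Z. Liao. Robust and communication-efficient federated domain adaptation via random features. arXiv:2311.04686.

[11] C. Itzykson and J.-B. Zuber. The planar approximation. II. *Journal of Mathematical Physics*, 21, 1980.

[12] D. Lopez-Paz, S. Sra, A. Smola, Z. Ghahramani, and B. Schölkopf. Randomized nonlinear component analysis. In *ICML*, 2014.

[13] P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

[14] J. Novak. On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304, 2020.

[15] S. J. Pan, I. W. Tsang, J. T. Kwok, and Q. Yang. Domain adaptation via transfer component analysis. *IEEE Transactions on Neural Networks*, 22, 2011.

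[16] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing*, 23, 2014.

[17] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[18] E. A. Rakhmanov. On the asymptotics of the ratio of orthogonal polynomials. II. *Mathematics of the USSR-Sbornik*, 46, 1983.

[19] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[20] B. Sriperumbudur and N. Sterge. Approximate kernel PCA using random features: Computational vs. statistical trade-off. arXiv:1706.06296.

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

---

# Supplementary Material

## A Useful lemmas

For a measure $\rho$ with compact support containing at least $k$ points, let $\mathrm{OP}_k(\rho)$ be the law proportional to $\Delta(\mathbf t)^2\rho^{\otimes k}(d\mathbf t)$. It is determinantal, and its kernel is the projection $P$ in $L^2(\rho)$ onto polynomials of degree less than $k$. The standard variance formula (see [4]) reads
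$$\operatorname{Var}\sum_jf(t_j)=\|P^\perp fP\|_{\rm HS}^2 .$$
Both $\mathbb P_{\nu'}$ and the law of $\mathbf x_S$ under $\mathbb Q$, taken in random order, are of this form.

**Lemma 4 (Linear statistics).** *Let $f$ be a real polynomial of degree $\ell$ with $|f|\le M$ on the support of $\rho$. Under $\mathrm{OP}_k(\rho)$, the sum $L=\sum_jf(t_j)$ satisfies $\operatorname{Var}L\le\ell M^2$ and $\mathbb Ee^{s(L-\mathbb EL)}\le e^{\ell M^2s^2/2}$ for all real $s$.*

*Proof.* The operator $P^\perp fP$ has rank at most $\ell$ and norm at most $M$. This gives the variance bound. The second derivative of $\log\mathbb Ee^{sL}$ is the variance under $\mathrm{OP}_k(e^{sf}\rho)$, to which the same bound applies. □

**Theorem 4 (Pemantle–Peres, [16, Theorem 3.1]).** *Let $S$ be a determinantal random subset of a finite set, with exactly $k$ elements. If a real function $f$ changes by at most $\epsilon$ when one element is replaced, then $\Pr(|f-\mathbb Ef|>a)\le2e^{-a^2/(8k\epsilon^2)}$.*

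**Theorem 5 (Equilibrium between hard walls, [6, 19]).** *Let*
$$\mathcal F(\rho)=\int\frac{t^2}2\,\rho(dt)-\iint\log|s-t|\,\rho(ds)\rho(dt).$$
*Among probability measures on $[-b,b]$, its unique minimizer is $\rho_{\min(b,2)}$, where*
$$\rho_b(dt)=\frac{1+b^2/4-t^2/2}{\pi\sqrt{b^2-t^2}}\,dt,\qquad0<b\le2 .$$

Substituting $t=b\cos\theta$ gives $\int t^2d\rho_b=b^2/2-b^4/16$ and $\mathcal F(\rho_b)=b^2/4-b^4/64-\log(b/2)$.

**Theorem 6 (Rakhmanov, [18]).** *Let a measure on $[-R,R]$ have an almost everywhere positive density. Write the recurrence for its orthonormal polynomials as $x\pi_j=\mathsf a_{j+1}\pi_{j+1}+\mathsf b_j\pi_j+\mathsf a_j\pi_{j-1}$. Then $\mathsf a_j\to R/2$ and $\mathsf b_j\to0$.*

**Theorem 7 (Matrix Chernoff, [21, Chapter 5]).** *Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^k$ be independent with $\|\mathbf v_j\|^2\le L$, and suppose that $\mathbf M=\frac1n\sum_j\mathbf v_j\mathbf v_j^{\mathsf T}$ has mean $\mathbf I_k$. For $0<\epsilon<1$, one has $\Pr(\|\mathbf M-\mathbf I_k\|>\epsilon)\le2ke^{-n\epsilon^2/(3L)}$.*

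## B Proofs

### B.1 Exponential sums with many zeros

The main analytic step is that a sum of $r+1$ exponentials with $r$ prescribed zeros is close, in relative terms, to a polynomial times a Gaussian.

**Lemma 5.** *Fix $R,B_2>0$. Let $z_0,\dots,z_r\in\mathbb C$ satisfy $\sum z_j=0$ and $\sum|z_j|^4\le B_2r^3$. Put*
$$\beta=\frac1{2r^2}\sum_jz_j^2,\qquad\epsilon=\frac1r+\frac1{r^3}\Big|\sum_jz_j^3\Big| .$$
*Let $t_1,\dots,t_r\in[-R,R]$ have mean $\bar t$, and let $w(x)=\prod_k(x-t_k)$. Suppose that $f\neq0$ is a linear combination of the functions $e^{z_jx}$ and that $g=f/w$ is entire. For all sufficiently large $r$, there is $\kappa\ne0$ such that*
$$g(x)=\kappa\,e^{\beta(x-\bar t)^2}\big(1+O(\epsilon)\big)\quad\text{uniformly on }[-R,R].$$
*The threshold on $r$ and the implied constant depend only on $R$ and $B_2$.*

*Proof.* Rescale so that $R=1$. Hölder's inequality gives $\beta=O(1)$ and $\epsilon=O(r^{-1/2})$. Also $\max_j|z_j|=O(r^{3/4})$.

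Let $a(\xi)=\prod_j(1-z_j\xi)$. Expanding the logarithm gives
$$a(\xi)=\exp\big(-\beta r^2\xi^2+O(\epsilon)\big)\quad\text{for }|\xi|\le48/r .\tag{9}$$
By Cauchy's estimates, the Taylor coefficients $a_l$ of $a$ and $b_l$ of $1/a$ satisfy $|a_l|,|b_l|\le C(r/48)^l$.

Let $\mathsf J$ denote integration from $0$, so that for $l\ge1$,
$$\mathsf J^lf(x)=x^l\int_0^1\frac{u^{l-1}}{(l-1)!}f((1-u)x)\,du .$$
The function $q=a(\mathsf J)f$ satisfies $q^{(r+1)}=\prod_j(\partial-z_j)f=0$. It is therefore a polynomial of degree at most $r$. Conversely, $f=\sum_lb_l\mathsf J^lq$, where the factorial ensures locally uniform convergence. Set
$$M=\max_{|x|=8}|g|>0,\qquad M'=\max_{|x|=4}|q/w| .$$

*Step 1: estimates along rays.* For $|x|\ge4$, the numbers $\zeta_k=x/(x-t_k)$ satisfy $|\zeta_k-1|\le1/3$. Put $\phi=w/w'$. Then $x/\phi=\sum_k\zeta_k$ has real part at least $2r/3$. So $\phi$ is analytic there and $|\phi|\le3|x|/(2r)$.

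For $0\le u\le1$, we have $w((1-u)x)/w(x)=\prod_k(1-u\zeta_k)$. Both $1-u\zeta_k$ and $e^{-u\zeta_k}$ have modulus at most $e^{-2u/3}$, and they differ by at most $u^2$. Hence
$$\Big|\frac{w((1-u)x)}{w(x)}\Big|\le e^{-2ru/3},\qquad\Big|\frac{w((1-u)x)}{w(x)}-e^{-ux/\phi}\Big|\le2ru^2e^{-2ru/3}.$$

*Step 2: $M\le CM'$.* The function $q/w$ is analytic on $|x|\ge4$, including infinity. The maximum principle gives $|q|\le M'|w|$ there, and $|q|\le5^rM'$ on $|x|\le4$.

Let $|x|=8$. Use Step 1 if $|(1-u)x|\ge4$, and use $(5/7)^r\le e^{-r/3}$ otherwise. In both cases $|q((1-u)x)|\le M'|w(x)|e^{-ru/3}$. It follows that $|\mathsf J^lq(x)/w(x)|\le M'(24/r)^l$. Summing against $b_l$ proves the claim.

*Step 3: replacing $\mathsf J$ by $\phi$.* Let $|x|=4$. Cauchy's estimate gives $|g((1-u)x)-g(x)|\le uM$. Compare the integral for $\mathsf J^lf(x)/w(x)$ with
$$\phi(x)^lg(x)=x^l\int_0^\infty\frac{u^{l-1}}{(l-1)!}e^{-ux/\phi}g(x)\,du .$$
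Extend the first integrand by zero for $u>1$. Apart from their common factor, the two integrands differ by at most
$$M(2ru^2+u)e^{-2ru/3}\le\frac{CM}re^{-ru/3}.$$
Thus $|\mathsf J^lf/w-\phi^lg|\le(CM/r)(12/r)^l$. Summing against $a_l$ gives
$$|q/w-a(\phi)g|\le CM/r\quad\text{on }|x|=4 .$$
Together with Step 2 and (9), this also gives $M\le C\max_{|x|=4}|g|$ for large $r$.

*Step 4: separating positive and negative powers.* At infinity, $r\phi=x-\bar t+O(1/x)$. Therefore $\psi=r^2\phi^2-(x-\bar t)^2$ is analytic on $|x|\ge4$, including infinity. It is bounded by a constant on $|x|=4$. By Step 3 and (9),
$$g_+:=e^{-\beta(x-\bar t)^2}g=e^{\beta\psi}\,q/w+O(\epsilon M)\quad\text{on }|x|=4 .$$
The function $e^{\beta\psi}q/w$ has no positive Laurent coefficients, whereas $g_+=\sum_{j\ge0}\kappa_jx^j$ is entire. Hence $|\kappa_j|4^j\le C\epsilon M$ for $j\ge1$. The bound on $|x|=8$ also gives $|\kappa_j|4^j\le CM2^{-j}$. Consequently,
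$$M\le C\max_{|x|=4}|g_+|\le C|\kappa_0|+C\sqrt\epsilon\,M .$$
For large $r$, this forces $M\le C|\kappa_0|$. In particular $\kappa_0\ne0$, and $|g_+-\kappa_0|\le C\epsilon|\kappa_0|$ on $[-1,1]$. □

### B.2 Proof of Lemma 1

Translating the data multiplies each $\mathbf e_\omega$ by a phase and leaves $Z$ unchanged. We may thus assume that $x_\circ=0$ and that the data lie in $[-2R,2R]$.

Let $\bar\omega$ be the mean of $\omega_0,\dots,\omega_r$, and put $z_j=i(\omega_j-\bar\omega)$. Then $\sum|z_j|^4\le16B_1r^3$. In Lemma 5 we have $\beta=-\tau_{\boldsymbol\omega}/2$, where $\tau_{\boldsymbol\omega}=r^{-2}\sum_{j=0}^r(\omega_j-\bar\omega)^2$. Since $|s_\ell|\le Cr$ for $\ell\le3$, expanding the centered moments gives
$$\bar\omega^2\le\frac{s_1^2}r,\qquad\Big|\tau_{\boldsymbol\omega}-\frac{s_2}r\Big|\le\frac{C|s_1|}r,\qquad\epsilon\le\frac1r+\frac{C(|s_1|+|s_3|)}{r^{3/2}} .$$

*Expansion of the HCIZ integral.* Fix $t_1,\dots,t_r\in[-2R,2R]$. By (5), the function
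$$x\mapsto e^{-i\bar\omega x}\,\mathcal I\big(\boldsymbol\omega,(x,t_1,\dots,t_r)\big)\prod_{k=1}^r(x-t_k)$$
is a linear combination of the $e^{z_jx}$. This extends by continuity to repeated $t_k$. By Lemma 5, $\mathcal I$ as a function of $x$ is either identically zero or has no zero in $[-2R,2R]$.

Since $\mathcal I$ is symmetric in $\mathbf t$ and equals $1$ at $\mathbf t=0$, moving one coordinate at a time shows that it has no zero on $[-2R,2R]^{r+1}$. We can therefore write
$$\mathcal I(\boldsymbol\omega,\mathbf t)=\exp\Big(i\bar\omega\sum_{k=0}^rt_k-\frac{\tau_{\boldsymbol\omega}}2\sum_{k=0}^r(t_k-t_{\rm av})^2+h(\mathbf t)\Big),\tag{10}$$
where $t_{\rm av}$ is the mean of all $r+1$ coordinates and $h$ is continuous and symmetric with $h(0)=0$.

As a function of $t_0$, the sum of squares in (10) equals $\frac r{r+1}(t_0-\bar t)^2$ plus a constant. Lemma 5 thus shows that changing one coordinate changes $h$ by at most $C\epsilon$. In particular, $|h|\le Cr\epsilon$.

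*Averaging over the data.* All expectations in this part are under $\mathbb Q$. Put $L_1=\sum_{k\in S}x_k$ and $L_2=\sum_{k\in S}x_k^2-v$, which have mean zero. Equation (10) becomes
$$\mathcal I(\boldsymbol\omega,\mathbf x_S)=e^{-\tau_{\boldsymbol\omega}v/2+\mathbb Eh}\,Fe^{D},\tag{11}$$
where
$$F=e^{-\tau L_2/2},\qquad D=i\bar\omega L_1-\frac{\tau_{\boldsymbol\omega}-\tau}2L_2+\frac{\tau_{\boldsymbol\omega}L_1^2}{2(r+1)}+h-\mathbb Eh .$$
By Lemma 4, $L_1$ and $L_2$ are sub-Gaussian with bounded parameters. By Theorem 4, the real and imaginary parts of $h-\mathbb Eh$ are sub-Gaussian with parameter $C\epsilon\sqrt r=O(1)$. Also $L_1^2/(r+1)\le2R|L_1|$. Hence $F$ and $e^{\operatorname{Re}D}$ have bounded moments of each fixed order, and
$$(\mathbb E|D|^4)^{1/2}\le C\big(\bar\omega^2+(\tau_{\boldsymbol\omega}-\tau)^2+r\epsilon^2\big).$$

The Plücker vectors of $\mathcal W(\tau)$ and $\mathcal E_{\boldsymbol\omega}$ are proportional to $\Delta(\mathbf x_S)F$ and $\Delta(\mathbf x_S)Fe^D$, respectively. Jensen's inequality gives $\mathbb EF^2\ge1$. Using $|e^D-1|\le|D|(1+e^{\operatorname{Re}D})$ and Cauchy–Schwarz, we obtain
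$$1-\operatorname{ov}\le\frac{\mathbb E[F^2|e^D-1|^2]}{\mathbb EF^2}\le C(\mathbb E|D|^4)^{1/2}.$$
This proves (6).

Finally, $1\le\mathbb E[F^2e^{2\operatorname{Re}D}]\le C$, where the lower bound uses Jensen's inequality and $\mathbb E\operatorname{Re}D\ge0$. By (11), $\log Z=-\tau_{\boldsymbol\omega}v+O(1+r\epsilon)$, which proves (7). □

### B.3 Proof of Lemma 2

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf G=\mathbf H\mathbf K_\nu\mathbf H$. Let $\mathcal U$ be the span of $\mathbf 1$ and its top $r$ eigenvectors, and write $\mathcal W=\mathcal W(\tau)$.

*Kernel PCA.* The Cauchy–Binet formula gives
$$\textstyle\bigwedge^r\mathbf G=\displaystyle\frac1{r!}\int\boldsymbol\Psi_{\boldsymbol\omega}\boldsymbol\Psi_{\boldsymbol\omega}^*\,\nu^{\otimes r}(d\boldsymbol\omega),\qquad\boldsymbol\Psi_{\boldsymbol\omega}=\mathbf H\mathbf e_{\omega_1}\wedge\dots\wedge\mathbf H\mathbf e_{\omega_r}.$$
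The map $\boldsymbol\Psi\mapsto n^{-1/2}\mathbf 1\wedge\boldsymbol\Psi$ is an isometry on $\bigwedge^r(\mathbf 1^\perp)$. It sends each nonzero $\boldsymbol\Psi_{\boldsymbol\omega}$ to a Plücker vector of $\mathcal E_{\boldsymbol\omega}$. By (5),
$$\|\boldsymbol\Psi_{\boldsymbol\omega}\|^2\propto Z(\boldsymbol\omega)\,\Delta(\boldsymbol\omega)^2\prod_j\omega_j^2 .$$
Transport $\bigwedge^r\mathbf G$ by this isometry and normalize it to have trace one. The resulting operator $\boldsymbol\varrho$ satisfies $\boldsymbol\Phi^*\boldsymbol\varrho\boldsymbol\Phi=1-\eta$, where $\boldsymbol\Phi$ is the unit Plücker vector of $\mathcal W$.

Its largest eigenvalue is
$$\varrho_1=\frac{\lambda_1\cdots\lambda_r}{\sum_{|J|=r}\prod_{j\in J}\lambda_j}\ge1-\eta ,$$
and a corresponding eigenvector is the Plücker vector of $\mathcal U$. Keeping only the sets $J=\{1,\dots,r-1,j\}$ with $j\ge r$ gives $1/\varrho_1\ge1+\sum_{j>r}\lambda_j/\lambda_r$. Moreover, $1-\eta\le\operatorname{ov}(\mathcal U,\mathcal W)+1-\varrho_1$. For $\eta\le1/4$, these two inequalities and (1) yield
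$$\sum_{j>r}\lambda_j\le2\eta\,\lambda_r,\qquad d(\mathcal U,\mathcal W)^2\le4\eta .\tag{12}$$

*The case $\gamma>0$.* We have $\mathbf y^{\mathsf T}\mathbf G\mathbf y\le\|\mathbf y\|_1^2=4$ and $\mathbf G\mathbf y\mathbf y^{\mathsf T}\mathbf G\preceq(\mathbf y^{\mathsf T}\mathbf G\mathbf y)\mathbf G$. Hence $\frac\gamma{\gamma+4}\mathbf G\preceq\mathbf A\preceq\mathbf G$. The projector onto the top $m$ eigenvectors of $\mathbf A$ is at most $\mathbf A/\lambda_m(\mathbf A)$, so
$$\|\mathbf P_{\mathcal U}^\perp\mathbf P_{\mathcal T(\nu)}\|_F^2\le\frac{\operatorname{tr}(\mathbf P_{\mathcal U}^\perp\mathbf A)}{\lambda_m(\mathbf A)}\le\frac{\sum_{j>r}\lambda_j}{\lambda_m(\mathbf A)} .\tag{13}$$
This is at most $2(1+4/\gamma)\eta$, and the triangle inequality finishes this case.

*The case $\gamma=0$.* By Assumption 2 and Kantorovich duality, some 1-Lipschitz function $\varphi$ with $\varphi(0)=0$ satisfies $\sum_jy_j\varphi(x_j)\ge c_0$. By Jackson's theorem, a polynomial of degree $r$ approximates $\varphi(x)e^{\tau(x-x_\circ)^2/2}$ uniformly on $[-R,R]$ within $C/r$. This gives $\mathbf u\in\mathcal W$ with $\mathbf y^{\mathsf T}\mathbf u\ge c_0/2$ and $\|\mathbf u\|\le C\sqrt n$. As $\|\mathbf y\|\le C/\sqrt n$, we get $\|\mathbf P_{\mathcal W}\mathbf y\|\ge c\|\mathbf y\|$. For small $\eta$, (12) then implies $\mathbf G\mathbf y\ne0$, so $\mathbf A$ is well defined.

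Now $0\preceq\mathbf A\preceq\mathbf G$, and interlacing gives $\lambda_m(\mathbf A)\ge\lambda_{m+1}=\lambda_r$. Thus (13) still applies, and with (12) it gives $\|\mathbf P_{\mathcal W}^\perp\mathbf P_{\mathcal T(\nu)}\|_F^2\le C\eta$.

Since $\mathbf A\mathbf y=0$ and $\mathbf 1\perp\mathbf y$, every $\mathbf f\in\mathcal T(\nu)$ is orthogonal to $\mathbf y$. Therefore
$$\|\mathbf P_{\mathcal V(\tau)}^\perp\mathbf f\|^2=\|\mathbf P_{\mathcal W}^\perp\mathbf f\|^2+\frac{|\mathbf y^{\mathsf T}\mathbf P_{\mathcal W}^\perp\mathbf f|^2}{\|\mathbf P_{\mathcal W}\mathbf y\|^2}\le C\|\mathbf P_{\mathcal W}^\perp\mathbf f\|^2 .$$
Summing over an orthonormal basis of $\mathcal T(\nu)$ completes the proof. □

### B.4 Proof of Lemma 3

Use the variable $t=\omega/\sqrt r$. Take $B>2$ and put $b=\min(\sqrt{2\alpha},B)$. Almost surely, the following hold for all large $r$.

1. The support of $\nu'$ lies in $|t|\le b+o(1)$.
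2. $\int e^{rt^2/2}d\nu'\le r^3$ and $\int e^{rt^2/4}d\nu\le r^2$.
3. For each fixed $b'<b$, every interval $I\subset[-b',b']$ of length $r^{-3}$ satisfies $\int_It^2e^{rt^2/2}d\nu\ge r^{-9}$.

For $\nu_1$, these are direct computations. For $\hat\nu_{1,N}$, each follows from a summable failure probability and Borel–Cantelli. The first uses the Gaussian tail and a union bound. The second uses Markov's inequality, since the two means are $O(\sqrt r)$ and $\sqrt2$.

For the third, use a grid of mesh $r^{-3}/8$. Each grid cell in $[-b',b']$ has expected count at least $e^{cr}$, because $b'^2/2<\alpha$. By Chebyshev's inequality and a union bound, every such cell eventually contains at least half its expected count. Each $I$ contains a cell on which $|t|\ge r^{-3}/8$, and that cell contributes at least $cr^{-17/2}$.

If $\alpha=0$, the Gaussian tail bound puts all sampled frequencies in $|t|=o(1)$. Then $\tau_0\to0$ and $\delta=0$. Assume from now on that $\alpha>0$.

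*The limit of $\tau_0$.* With respect to the product of the measures $t^2e^{rt^2/2}\nu'(dt)$, the law $\mathbb P_{\nu'}$ has density proportional to $e^{-r^2\mathcal F_r}$, where
$$\mathcal F_r(\mathbf t)=\frac1{2r}\sum_jt_j^2-\frac1{r^2}\sum_{j\ne k}\log|t_j-t_k| .$$
By property 2, the product measure has total mass at most $e^{O(r\log r)}$. Let $\mathcal F_*=\mathcal F(\rho_{\min(b,2)})$. By Theorem 5, the second moment of this minimizer is $\vartheta(\alpha)$.

To bound the normalizing constant below, fix $0<b'<\min(b,2)$. Choose $-b'=u_1<\dots<u_r=b'$ so that each $[u_j,u_{j+1}]$ has $\rho_{b'}$-mass $1/(r-1)$. The spacings are at least $cr^{-2}$. For $j<k$, we have $u_k-u_j\ge|s-t|$ whenever $s\in[u_j,u_{j+1}]$ and $t\in[u_{k-1},u_k]$. These rectangles cover $\{s<t\}$ up to a set of vanishing measure, and $\log|s-t|$ is integrable. Hence $\limsup\mathcal F_r(\mathbf u)\le\mathcal F(\rho_{b'})$.

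Moving each $u_j$ by at most $r^{-3}$ changes $\mathcal F_r$ by $o(1)$. By property 3, the normalizing constant is at least $r^{-9r}e^{-r^2(\mathcal F(\rho_{b'})+o(1))}$. Letting $b'\uparrow\min(b,2)$ shows that it is at least $e^{-r^2(\mathcal F_*+o(1))}$.

Fix $\varepsilon>0$. There is $\varepsilon'>0$ such that, for large $r$, every configuration in the support with $|\frac1r\sum t_j^2-\vartheta(\alpha)|\ge\varepsilon$ has $\mathcal F_r\ge\mathcal F_*+\varepsilon'$. Otherwise, a subsequence of empirical measures would converge to a measure on $[-b,b]$ with a different second moment. Truncating the logarithm shows that this limit would have energy at most $\mathcal F_*$, contradicting uniqueness.

The probability of these configurations therefore tends to zero. Since $\frac1r\sum t_j^2\le B^2$, its mean $\tau_0$ tends to $\vartheta(\alpha)$.

*The bound on $\delta$.* Put $b_0=\min(\sqrt\alpha,1)<b$, and let $q$ be a real polynomial of degree at most $r$. By property 3, each interval $[jb_0/(2r),\,jb_0/(2r)+r^{-3}]$, $0\le j\le r$, has $\nu$-mass at least $e^{-r}$. It thus contains a point where $q^2\le e^r\int q^2d\nu$. The $j$-th and $k$-th of these points are at least $|j-k|b_0/(4r)$ apart. Lagrange interpolation gives, for $|t|\ge1$,
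$$q(t)^2\le e^r\Big(\frac{16e|t|}{b_0}\Big)^{2r}\int q^2d\nu .$$
If $B$ is large enough in terms of $b_0$, the prefactor is at most $e^{rt^2/8}$ for $|t|>B$.

Under $\mathbb P_\nu$, the law of one coordinate given the others is $q^2d\nu/\int q^2d\nu$ for such a polynomial. A union bound and property 2 give
$$\delta\le r\int_{|t|>B}e^{rt^2/8}d\nu\le r^3e^{-B^2r/8}.\qquad\square$$

### B.5 Proof of Corollary 1

Here $r=m$. Put $\tau_-=\vartheta(\alpha)\sigma^{-2}$ and $\tau_+=\sigma^{-2}$. By (1), subspaces at vanishing distance have unit Plücker vectors at vanishing distance, up to sign. Theorem 2 therefore reduces the claim to finding the limit of $\operatorname{ov}(\mathcal W(\tau_-),\mathcal W(\tau_+))$.

Let $X=\sum_{k\in S}(x_k-x_\circ)^2$ and $\Lambda(s)=\log\mathbb E_{\mathbb Q}e^{-sX}$. The Plücker vector of $\mathcal W(\tau)$ is proportional to $\Delta(\mathbf x_S)e^{-\tau X/2}$. Hence
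$$-\log\operatorname{ov}=\Lambda(\tau_-)+\Lambda(\tau_+)-2\Lambda\Big(\frac{\tau_-+\tau_+}2\Big)=\int_{\tau_-}^{\tau_+}\min(s-\tau_-,\tau_+-s)\,\Lambda''(s)\,ds .\tag{14}$$
Let $\mu_n$ be the empirical measure of the data. Then $\Lambda''(s)$ is the variance of $X$ under $\mathrm{OP}_{m+1}(e^{-s(x-x_\circ)^2}\mu_n)$. It is uniformly bounded by Lemma 4. We show that it tends to $R^4/8$ in probability for each fixed $s\ge0$.

Let $\mu$ be the limiting mixture of the source and target laws. The density of $\mathbb E\mu_n$ is bounded below, and its ratio to that of $\mu$ tends uniformly to one. Comparison with Legendre polynomials gives
$$\sup_{[-R,R]}q^2\le Cm^2\int q^2e^{-sx^2}d(\mathbb E\mu_n)\quad\text{for }\deg q\le m+2 .$$
Theorem 7 now yields, in probability and uniformly over these polynomials,
$$\int q^2e^{-sx^2}d\mu_n=(1+o(1))\int q^2e^{-sx^2}d\mu .\tag{15}$$

The center $x_\circ$ is the average eigenvalue of multiplication by $x$, compressed to polynomials of degree at most $m$ in $L^2(\mu_n)$. By (15) at $s=0$ and the min–max principle, it differs by $o(1)$ from the corresponding average for $\mu$. That average is $\frac1{m+1}\sum_{j\le m}\mathsf b_j$, which tends to zero by Theorem 6. Thus $x_\circ\to0$.

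It follows that (15) also holds with the weight $e^{-s(x-x_\circ)^2}$ on its left side. By Lemma 4, replacing $X$ by $\sum_{k\in S}x_k^2$ changes the variance by $o(1)$.

By the variance formula of Appendix A, the remaining variance is the squared Hilbert–Schmidt norm of
$$q\mapsto x^2q,\qquad\{\deg\le m\}\longrightarrow\{\deg\le m+2\}/\{\deg\le m\}.$$
By (15), passing to $L^2(e^{-sx^2}\mu)$ changes the norms on both sides by factors $1+o(1)$. In terms of the recurrence coefficients of $e^{-sx^2}\mu$, we obtain
$$\Lambda''(s)=\mathsf a_m^2\mathsf a_{m+1}^2+\mathsf a_{m+1}^2\mathsf a_{m+2}^2+\mathsf a_{m+1}^2(\mathsf b_m+\mathsf b_{m+1})^2+o(1)\longrightarrow\frac{R^4}8 .$$
Bounded convergence in (14) gives the limit $R^4(\tau_+-\tau_-)^2/32$, which is (8).

If $\alpha<2$, then (1) keeps the distance between the feature spaces away from zero. If $\alpha\ge2$, the distance tends to zero by Theorem 2. □
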